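# A Short Proof of the Sector Bound for EDMD-Based Robust Observer Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Tang showed that the linear model identified by generator extended dynamic mode decomposition (gEDMD) has a sector-bounded remainder, even when the dictionary is not invariant. This paper gives a shorter proof in their setting: a compact state region, a strongly continuous Koopman semigroup on a linear–radial reproducing kernel Hilbert space, and independent uniform samples. The deterministic bound follows from Lebesgue's lemma, applied in the norm that measures the sector itself. Under the same hypotheses on the projection error $R_N$ and the condition number $C_N$, the constant improves from $R_N(1+C_N)$ to $R_N(1+\sqrt{C_N})$. A second-moment estimate then shows that, above an explicit sample size and with prescribed confidence, sampling only multiplies the sector constant by a factor that tends to one. Finally, each of the two observer guarantees follows by evaluating its linear matrix inequality (LMI), assumed feasible, at one vector.

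## I. Introduction

When a nonlinear system is known only through data and only some outputs are measured online, its state observer has to be designed from an identified model. The *Koopman operator* offers a linear model, since it evolves functions of the state linearly. Extended dynamic mode decomposition (EDMD) [2] and its generator version [3] fit this evolution on a finite dictionary, and a Luenberger observer can be built on such a lifting [4].

A robust design needs a model error that vanishes at the equilibrium. Strässer et al. [5] obtained a proportional bound for invariant dictionaries. For kernel regression, such bounds appear in Schimperna et al. [6] and in Tang [7], who also measures the error in a sectorial norm. Ye and Tang [1] treated a general finite dictionary, using the linear–radial kernel of [8], and derived LMI conditions for the observer. Theirs is the only proof of that quantitative bound known to us.

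However, their argument passes through the adjoint semigroup, integrals of rank-one operators, the inverse of such an integral, and a small-time limit. It then imports a concentration theorem from Schaller et al. [9]. Here we reach their conclusions without these steps.

- We prove the deterministic bound [1, Theorem 1 and Corollary 1], under the same hypotheses and with a smaller constant, from one inequality for least-squares projections. That inequality covers the finite-time model and the generator model alike.
- We prove the statistical and total bounds [1, Theorem 2 and Corollary 2] from Markov's inequality, with an explicit sample size.
- We prove the observer guarantees [1, Theorems 3 and 4] by one substitution each.

The displayed inequality in [1, Theorem 1] has a different left side from the prediction error that its proof estimates. We prove the prediction-error statement in §II and the literal statement in the Appendix. No result of [1] or [8] is used.

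The tools are classical. Lemma 1 is Lebesgue's lemma combined with a Nikol'skii inequality. Its closest form is the unweighted one in Krieg et al. [10, Lemma 16], whose argument we follow. Analyzing random least squares through an orthonormal basis and its sample Gram matrix follows Cohen, Davenport and Leviatan [11], and Fassler et al. [12] have applied that theory to EDMD. Second-moment estimates for EDMD appear in [13]. The LMI argument is the S-procedure [14], as in [1]. Our contribution is to see that, in the sector norm, these tools give the whole result.

The error bounds are proved in §II and the observer guarantees in §III. Two examples are worked out in §IV, and §V concludes.

## II. The gEDMD Model and Its Sector Bound

Consider
$$\dot x=f(x),\qquad y=h(x),\qquad f(0)=0,$$
where $f$ generates a semiflow $\mathcal S^t$ on a compact region $\mathcal X\subset\mathbb R^n$ (the closure of a bounded open set) containing the origin. Let $\mu$ be the uniform probability measure on $\mathcal X$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

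### A. The Function Space and the Least-Squares Models

Let $\mathcal G$ be the reproducing kernel Hilbert space (RKHS) on $\mathcal X$ with kernel
$$\kappa(x,x')=(x\cdot x')\,\rho(\|x-x'\|).$$
Here the Fourier transform of $\rho(\|\cdot\|)$ is comparable to $(1+\|\xi\|^2)^{-s}$ for an integer $s>n/2$. Write $\kappa_x=\kappa(x,\cdot)$ and $\rho_0=\rho(0)^{1/2}$. Then
$$g(x)=\langle g,\kappa_x\rangle,\qquad \|\kappa_x\|=\rho_0\|x\|. \tag{1}$$

The following is the standing requirement of [1, §II-A].

**Assumption 1.** The operators $\mathcal K^tg=g\circ\mathcal S^t$ form a strongly continuous semigroup on $\mathcal G$, with generator $\mathcal L$.

Every such semigroup satisfies $\|\mathcal K^t\|\le ce^{\omega t}$ for some $c,\omega\ge1$, and $\mathcal K^t\psi-\psi=\int_0^t\mathcal K^\tau\mathcal L\psi\,d\tau$ for $\psi\in D(\mathcal L)$ [15, Ch. 1, Theorems 2.2 and 2.4]. With $\alpha=e^\omega$ and $\beta=c/\omega$, this gives
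$$\|\mathcal K^t\psi-\psi\|\le\beta(\alpha^t-1)\|\mathcal L\psi\|. \tag{2}$$

The dictionary $\phi=(\phi_1,\dots,\phi_N)$ consists of linearly independent elements of $\mathcal G$, with span $\mathcal G^N$. Let $\Pi$ and $Q$ be the orthogonal projections onto $\mathcal G^N$ in $\mathcal G$ and in $L^2(\mu)$, respectively. Let $\dot\phi$ be the derivative of $\phi$ along the flow.

At the large-data limit, the finite-time model $\mathcal K_N^t$ and the generator model $\mathcal L_N\in\mathbb R^{N\times N}$ are the least-squares fits
$$\mathcal K_N^t\psi=Q\mathcal K^t\psi\quad(\psi\in\mathcal G^N),\qquad \mathcal L_N\phi=Q\dot\phi, \tag{3}$$
where $Q$ acts componentwise.[^1]

[^1]: In [1], $\mathcal K_N^t$ minimizes $\int\|K^*\Pi\kappa_x-\Pi\kappa_{\mathcal S^t(x)}\|^2d\mu$ over operators $K$ on $\mathcal G^N$. For a $\mathcal G$-orthonormal basis $v_j$ of $\mathcal G^N$, this objective equals $\sum_j\|Kv_j-\mathcal K^tv_j\|_\mu^2$, so the minimizer is (3).

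### B. Deterministic Error

**Definition 1.** The *sector norm* $[g]$ of a scalar or vector function on $\mathcal X$ is the least $c\in[0,\infty]$ such that $\|g(x)\|\le c\|x\|$ for all $x\in\mathcal X$. Set
$$\sigma^2=\int\|x\|^2d\mu,\qquad \Lambda=\max_{0\ne v\in\mathcal G^N}\frac{\sigma[v]}{\|v\|_\mu}.$$

Clearly $\|g\|_\mu\le\sigma[g]$, so $\Lambda\ge1$. Also $\Lambda<\infty$, because $[\cdot]$ and $\|\cdot\|_\mu$ are both norms on the finite-dimensional space $\mathcal G^N$.

**Lemma 1.** *For every measurable $g:\mathcal X\to\mathbb R$ with $[g]<\infty$ and every $v\in\mathcal G^N$,*
$$[g-Qg]\le(1+\Lambda)\,[g-v].$$

*Proof.* Put $w=g-v$. Then $g-Qg=w-Qw$, and
$$\sigma[Qw]\le\Lambda\|Qw\|_\mu\le\Lambda\|w\|_\mu\le\Lambda\sigma[w].\qquad\blacksquare$$

The hypotheses of [1, Theorem 1] are that $R_N,C_N>0$ satisfy
$$\|\kappa_x-\Pi\kappa_x\|\le R_N\|\kappa_x\|\qquad(x\in\mathcal X), \tag{R}$$
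$$\rho_0\sigma\|v\|\le\sqrt{C_N}\,\|v\|_\mu\qquad(v\in\mathcal G^N). \tag{C}$$
In [1], (C) is written as $\|T^{-1}\|\le C_N/\int\|\kappa_x\|^2d\mu$, where $T=\int\Pi\kappa_x\otimes\Pi\kappa_x\,d\mu$ acts on $\mathcal G^N$. The two forms agree because $\langle Tv,v\rangle=\|v\|_\mu^2$.

**Theorem 1 (Deterministic error).** *Suppose that (R) and (C) hold. Then $C_N\ge1$, and for all $g\in\mathcal G$,*
$$[g-Qg]\le\rho_0R_N\big(1+\sqrt{C_N}\big)\|g\|. \tag{4}$$
*If Assumption 1 also holds, then for all $\psi\in D(\mathcal L)\cap\mathcal G^N$, $t\ge0$ and $x\in\mathcal X$,*
$$|\psi(\mathcal S^t(x))-\mathcal K_N^t\psi(x)|\le\beta(\alpha^t-1)R_N\big(1+\sqrt{C_N}\big)\|\kappa_x\|\,\|\mathcal L\psi\|. \tag{5}$$
*The constants $\alpha,\beta$ do not depend on the dictionary.*

*Proof.* For $v\in\mathcal G^N$, (1) and (C) give $\sigma[v]\le\rho_0\sigma\|v\|\le\sqrt{C_N}\|v\|_\mu$. Hence $1\le\Lambda\le\sqrt{C_N}$. By (1) and (R),
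$$|g(x)-\Pi g(x)|=|\langle g,\kappa_x-\Pi\kappa_x\rangle|\le\rho_0R_N\|g\|\,\|x\|.$$
Lemma 1 with $v=\Pi g$ now gives (4). For (5), take $g=\mathcal K^t\psi-\psi$, so that $g-Qg=\mathcal K^t\psi-\mathcal K_N^t\psi$, and use (2). $\blacksquare$

Since $\sqrt{C_N}\le C_N$, (5) implies the prediction bound of [1]. The generator model needs no limit in $t$. Write
$$r_N=\dot\phi-\mathcal L_N\phi,\qquad c_N=[r_N].$$

**Corollary 1.** *If $[\dot\phi]<\infty$, then*
$$c_N\le(1+\Lambda)\Big(\sum_{k=1}^N\inf_{v\in\mathcal G^N}[\dot\phi_k-v]^2\Big)^{1/2}. \tag{6}$$
*If Assumption 1, (R) and (C) hold and every $\phi_k\in D(\mathcal L)$, then*
$$c_N\le\rho_0R_N\big(1+\sqrt{C_N}\big)\Big(\sum_{k=1}^N\|\mathcal L\phi_k\|^2\Big)^{1/2}. \tag{7}$$

*Proof.* Apply Lemma 1 to each $\dot\phi_k$, or (4) to each $\dot\phi_k=\mathcal L\phi_k$, and sum the squares. $\blacksquare$

With the normalization $\|\mathcal L\phi_k\|=1$ of [1], the right side of (7) is at most $\sqrt N\log\alpha\cdot R_N(1+C_N)\rho_0$, because $\log\alpha\ge1$. This is the constant in [1, Corollary 1].

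The condition $[\dot\phi]<\infty$ holds if every $\phi_k\in D(\mathcal L)$. It also holds if $\phi\in C^1(\mathcal X)$ and $[f]<\infty$, as is the case for the vector fields in [1, Lemma 1].

### C. Statistical Error

Let $x_1,\dots,x_M$ be independent with law $\mu$. The gEDMD estimate is
$$\mathcal L_{N,M}=\Big(\sum_i\dot\phi(x_i)\phi(x_i)^\top\Big)\Big(\sum_i\phi(x_i)\phi(x_i)^\top\Big)^{-1}.$$
Put $W=(\int\phi\phi^\top d\mu)^{-1/2}$ and $b=\max_{x\in\mathcal X}\|x\|/\sigma$.

**Theorem 2 (Finite data).** *Let $[\dot\phi]<\infty$ and $\delta\in(0,1)$, and suppose that*
$$\eta:=b\Lambda\sqrt{\frac{2N}{M\delta}}<1.$$
*With probability at least $1-\delta$, the matrix $\mathcal L_{N,M}$ is well defined and*
$$[\dot\phi-\mathcal L_{N,M}\phi]\le\frac{c_N}{1-\eta},\qquad \|\mathcal L_{N,M}-\mathcal L_N\|\le\frac{\eta}{1-\eta}\cdot\frac{\sigma c_N\|W\|}{\Lambda}. \tag{8}$$

*Proof.* The components of $u=W\phi$ are orthonormal in $L^2(\mu)$, so $\int\|u\|^2d\mu=N$. Applying the definition of $\Lambda$ to $p\cdot u$ for unit vectors $p$ gives $[u]\le\Lambda/\sigma$. Thus $\|u\|\le b\Lambda$ and $\|r_N\|\le b\sigma c_N$ on $\mathcal X$. Let
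$$\Gamma=\frac1M\sum_iu(x_i)u(x_i)^\top,\qquad B=\frac1M\sum_ir_N(x_i)u(x_i)^\top.$$
Then $\mathbb E\Gamma=I$, and $\mathbb EB=0$ because the components of $r_N$ are orthogonal to $\mathcal G^N$ in $L^2(\mu)$. By independence, in the Frobenius norm,
$$\mathbb E\|\Gamma-I\|_F^2\le\frac{b^2\Lambda^2N}{M}=\frac\delta2\eta^2,\qquad \mathbb E\|B\|_F^2\le\frac{b^2\sigma^2c_N^2N}{M}=\frac\delta2\Big(\frac{\eta\sigma c_N}{\Lambda}\Big)^2.$$
By Markov's inequality, with probability at least $1-\delta$ we have both $\|\Gamma-I\|\le\eta$ and $\|B\|\le\eta\sigma c_N/\Lambda$. On this event $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le(1-\eta)^{-1}$.

Substituting $\dot\phi=\mathcal L_N\phi+r_N$ into the definition of $\mathcal L_{N,M}$ gives
$$\mathcal L_{N,M}-\mathcal L_N=B\Gamma^{-1}W,$$
which proves the second bound. Moreover, $\dot\phi-\mathcal L_{N,M}\phi=r_N-B\Gamma^{-1}u$ has sector norm at most $c_N+c_N\eta/(1-\eta)$, which proves the first. $\blacksquare$

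In particular, for any $\epsilon>0$, we have $\|\mathcal L_{N,M}-\mathcal L_N\|\le\epsilon$ with probability at least $1-\delta$ whenever
$$M\ge\frac{8b^2N}{\delta}\max\Big\{\Lambda^2,\ \frac{\sigma^2c_N^2\|W\|^2}{\epsilon^2}\Big\}.$$
This is the assertion of [1, Theorem 2]. The threshold differs from the one that [1] quotes from [9] in a footnote, and we do not claim that it is always smaller.

**Corollary 2 (Total error).** *Under the hypotheses of Theorem 2, suppose that $\|\phi(x)\|\ge\|x\|$ on $\mathcal X$. With probability at least $1-\delta$, the lifted state $z=\phi(x)$ satisfies*
$$\dot z=Az+r,\qquad \|r\|\le c_r\|z\| \tag{9}$$
*along every trajectory, where $A=\mathcal L_{N,M}$ and $c_r=c_N/(1-\eta)$.*

*Proof.* Take $r=\dot\phi(x)-A\phi(x)$ and use the first bound in (8). $\blacksquare$

**Remark 1.** The mere existence of a sector needs no condition on $M$. If $\|\phi(x)\|\ge\|x\|$, then any matrix $A$ satisfies (9) with $c_r=[\dot\phi]+\|A\|$. The content of the results above lies in their constants.

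## III. Robust Observer Design

### A. The Observer and Its Error

**Assumption 2.** There is a matrix $C$ with $h=C\phi$.

The observer is $\dot{\hat z}=A\hat z+L(y-C\hat z)$. By (9), its error $e=z-\hat z$ obeys
$$\dot e=(A-LC)e+r.$$

For a square matrix $Y$, write $Y^{\mathsf s}=\theta(Y+Y^\top)$. The theorems of [1] are stated with $\theta=1/2$, while their proofs compute with $\theta=1$. Below, $\theta$ may take either value.

### B. Exponential Convergence

**Theorem 3.** *Let Assumption 2 and (9) hold, and let $a>0$. Suppose that $P_z,P_e\succ0$, $G$ and $\lambda\ge0$ satisfy*
$$\begin{bmatrix}(P_zA)^{\mathsf s}+2aP_z+\lambda c_r^2I&0&P_z\\0&(P_eA-GC)^{\mathsf s}+2aP_e&P_e\\P_z&P_e&-\lambda I\end{bmatrix}\preceq0.$$
*Put $L=P_e^{-1}G$ and $V=z^\top P_zz+e^\top P_ee$. Then*
$$\|e(t)\|\le\sqrt{V(0)/\lambda_{\min}(P_e)}\;\exp(-at).$$

*Proof.* The quadratic form of the matrix at $(z,e,\theta r)$ is
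$$\theta\dot V+2aV+\lambda\big(c_r^2\|z\|^2-\theta^2\|r\|^2\big)\le0.$$
The last term is nonnegative by (9). Hence $\dot V\le-2aV/\theta\le-2aV$, and so $\lambda_{\min}(P_e)\|e(t)\|^2\le V(t)\le V(0)\exp(-2at)$. $\blacksquare$

### C. Bounded $L^2$-Gain

**Theorem 4.** *Let Assumption 2 hold. Suppose that $P_e\succeq0$, $G=P_eL$ and $\gamma\ge0$ satisfy*
$$\begin{bmatrix}(P_eA-GC)^{\mathsf s}+I&P_e\\P_e&-\gamma I\end{bmatrix}\preceq0.$$
*Then $V=e^\top P_ee$ satisfies $\dot V\le-\|e\|^2+\gamma\|r\|^2$, and the $L^2$-gain from $r$ to $e$ is at most $\gamma^{1/2}$.*

*Proof.* The quadratic form at $(e,\theta r)$ is $\theta\dot V+\|e\|^2-\gamma\theta^2\|r\|^2\le0$. Divide by $\theta$ and use $\theta\le1$. Integration gives $\int_0^\tau\|e\|^2dt\le V(0)+\gamma\int_0^\tau\|r\|^2dt$ for every $\tau>0$. $\blacksquare$

## IV. Examples

### A. An Invariant Dictionary

The first example of [1] has $\dot x_1=-2x_1$ and $\dot x_2=-x_2+x_1^2$ on $[-1,1]^2$, with $\phi=(x_1,\ x_2,\ x_2+x_1^2/3)$. Every $\dot\phi_k$ lies in $\mathcal G^N$, so (6) gives $c_N=0$. The bound (8) then shows that the finite-sample remainder is zero as well. A bound in terms of $R_N$ cannot detect this, since $R_N$ does not depend on $f$.

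### B. A Dictionary That Is Not Invariant

Take $\dot x=-x-x^3$ on $[-1,1]$ with $\phi(x)=x$. Then $\Lambda=1$, $b=\sqrt3$, $\mathcal L_N=-8/5$ and $r_N=3x/5-x^3$, so $c_N=3/5$. The choice $v=-3x/2$ in (6) gives the estimate $c_N\le1$. For $M=960$ and $\delta=0.1$ we have $\eta=1/4$. Hence (9) holds with $c_r=4/5$ with probability at least $0.9$.

## V. Conclusions

The large-data gEDMD model is a least-squares projection, and Lemma 1 controls its error in the sector norm. The constants $R_N$ and $C_N$ serve only to estimate the two factors in that lemma. Sampling adds a factor $(1-\eta)^{-1}$, and the observer guarantees follow whenever the LMIs are feasible.

Proposition 1 below shows that neither $R_N(1+C_N)$ nor $R_N(1+\sqrt{C_N})$ can tend to zero. A study of convergence for growing dictionaries should therefore start from (6), which involves only the approximation of the functions $\dot\phi_k$ and the constant $\Lambda$.

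## Appendix: The Inequality as Printed

The display in [1, Theorem 1] reads
$$|\psi(\mathcal S^t(x))-\psi(x)|\le\beta(\alpha^t-1)R_N(1+C_N)\|\kappa_x\|\,\|\mathcal L\psi\|. \tag{10}$$
Its proof estimates $\langle\mathcal K_N^{t*}\Pi\kappa_x-\Pi\kappa_{\mathcal S^t(x)},\psi\rangle=\mathcal K_N^t\psi(x)-\psi(\mathcal S^t(x))$, which is the quantity in (5). The surrounding text and corollaries concern this quantity too, so we regard (10) as a misprint.

Nevertheless, (10) is true. By (1) and (2), its left side is at most $\beta(\alpha^t-1)\|\kappa_x\|\,\|\mathcal L\psi\|$. Thus (10) holds for each fixed dictionary after enlarging $\beta$. The next proposition shows that one $\beta$ works for all dictionaries. Its proof uses standard arguments from the theory of widths [16].

**Proposition 1.** *There is $c_0>0$, depending only on $\mathcal X$, $s$ and $\rho$, such that (R) and (C) imply*
$$R_N\ge c_0N^{-s/n},\qquad \sqrt{C_N}\ge c_0N^{s/n}.$$
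*Consequently, under Assumption 1, (10) holds with $\beta$ replaced by $\beta/c_0^3$.*

*Proof.* Implied constants depend only on $\mathcal X$, $s$ and $\rho$. We use two standard facts.

- The RKHS of $\rho(\|x-x'\|)$ on $\mathbb R^n$ is $H^s(\mathbb R^n)$, with an equivalent norm [17, Corollary 10.13].
- The RKHS of a kernel $\langle\Phi(x),\Phi(x')\rangle$ consists of the functions $\langle w,\Phi(\cdot)\rangle$, normed by the least possible $\|w\|$ [18, Theorem 4.21].

Take $\Phi(x)=(x_k\rho(\|x-\cdot\|))_{k=1}^n$. It follows that $\mathcal G$ consists of the restrictions to $\mathcal X$ of sums $\sum_kx_kg_k$ with $g_k\in H^s(\mathbb R^n)$. The norm is comparable to the least value of $(\sum_k\|g_k\|_{H^s}^2)^{1/2}$, and the tuple $(g_k)$ of least norm depends linearly on the function.

*The bound on $R_N$.* Fix a closed cube in $\mathcal X$ on which the first coordinate does not vanish. Divide it into $J^n>N$ equal cubes, where $J=\lfloor N^{1/n}\rfloor+1$. In each cube place a rescaled copy $\chi_j$ of one smooth bump, supported in the interior and equal to $1$ at the center.

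By counting dimensions, some $g=x_1\sum_jp_j\chi_j$ with $\max_j|p_j|=1$ is orthogonal to $\mathcal G^N$ in $\mathcal G$. The derivatives of $\sum_jp_j\chi_j$ of order at most $s$ are $O(J^s)$, so $\|g\|\lesssim J^s$. At the center $x$ of a cube with $|p_j|=1$,
$$1\lesssim|g(x)|=|\langle g,\kappa_x-\Pi\kappa_x\rangle|\lesssim R_NJ^s.$$
Hence $R_N\gtrsim N^{-s/n}$.

*The bound on $C_N$.* Since $C_N\ge1$, we may assume $N>n$. Let $J$ now be the largest integer with $n(2J-1)^n<N$, so that $J\gtrsim N^{1/n}$. Fix a smooth cutoff $\zeta$ equal to $1$ on $\mathcal X$ and supported inside a larger cube. For $v\in\mathcal G^N$, with least-norm tuple $(g_k)$, expand each $\zeta g_k$ in a Fourier series on that cube.

Requiring all coefficients with $\|\xi\|_\infty<J$ to vanish imposes $n(2J-1)^n<N$ real linear conditions on $v$. Some $v\ne0$ therefore satisfies them. Parseval's identity gives
$$\|v\|_\mu\lesssim\sum_k\|\zeta g_k\|_{L^2}\lesssim J^{-s}\sum_k\|\zeta g_k\|_{H^s}\lesssim J^{-s}\|v\|.$$
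By (C), $\sqrt{C_N}\gtrsim J^s\gtrsim N^{s/n}$.

Together the two bounds give $R_N(1+C_N)\ge c_0^3N^{s/n}\ge c_0^3$, which proves the last assertion. $\blacksquare$

In particular, $R_N(1+C_N)\to\infty$ for every sequence of dictionaries, so the limit $1$ suggested in a footnote to [1, Remark 3] cannot occur. Likewise, $R_N(1+\sqrt{C_N})\ge c_0^2$.
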